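\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\C}{\mathcal{C}}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{prpstn}[thrm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{rmrk}[thrm]{Remark}

\begin{document}

\title{Selective updates and linear solves: discounted dynamic programming
to high accuracy in $\Ot(N(1-\gamma)^{-2/3})$ expected operations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of finding the greatest vector $x\le U$ that satisfies
$x\le A_\ell x+b_\ell$ for finitely many nonnegative matrices $A_\ell$ and
nonnegative vectors $b_\ell$. It contains all finite discounted Markov decision
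processes. Let $N$ be the size of the sparse data and let all row sums be at most
$\gamma<1$. Value iteration needs order $N/(1-\gamma)$ operations in the worst
case, in whatever order the components are updated. We give a randomized
algorithm that reaches error $\delta\|U\|_\infty$ with an expected number
$\Ot(N(1-\gamma)^{-2/3}\log(2/\delta))$ of operations on real numbers, with no
assumption on the graph or on the spectra of the matrices. To our knowledge, this
is the first bound for general discounted problems that is nearly linear in the
size and sublinear in the horizon $1/(1-\gamma)$. If $b_\ell$ and $U$ are
positive, the row sums may be arbitrary, and the horizon is replaced by the
largest ratio between a component of the solution and the same component of a
vector $b_\ell$. The algorithm alternates the selective updates of Consolini,
Laurini and Locatelli with the solution of diagonally dominant linear systems.
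\end{abstract}

\noindent\textbf{\textit{Index terms---}} Dynamic programming, Markov decision
processes, Acceleration of convergence, Computational complexity

\section{Introduction}

This paper is about the cost of solving problems of the form
\begin{equation}\label{eq:prob}
\begin{aligned}
&\max_x f(x)\\
\textrm{subject to }\ &0\le x\le\bigwedge_{\ell\in\mathcal L}\{A_\ell x+b_\ell\},
\quad x\le U .
\end{aligned}
\end{equation}
Here $x\in\Real^n$, the set $\mathcal L$ is finite, the matrices $A_\ell$ and the
vectors $b_\ell$, $U$ are nonnegative, $\bigwedge$ is the component-wise minimum
and $f$ is increasing in every variable. The feasible set has a greatest element
$x^+$, which is optimal for every such $f$.

Consolini, Laurini and Locatelli~\cite{CLL} studied this class as a common model
for speed planning and dynamic programming. Their algorithm starts above $x^+$
and lowers one component at a time, using a priority queue to select the
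components whose constraints are violated by more than a tolerance. They also
accelerate the fixed point iteration by diagonal preconditioning, and they
compare several orderings of the queue experimentally. In the worst case, neither
the preconditioning nor any ordering improves the rate of the plain fixed point
iteration (Remark~\ref{rem:orders}). We show that selective updates do improve
this rate, by a polynomial factor, when they are combined with a fast solver for
linear systems.

The paper is organized as follows. Section~\ref{sec:appl} recalls some problems
of form~\eqref{eq:prob} and the known bounds for them. Section~\ref{sec:char}
collects the facts on Problem~\eqref{eq:prob} and on selective updates that we
need. Section~\ref{sec:smooth} treats an auxiliary smooth equation.
Section~\ref{sec:alg} presents the algorithm and proves its correctness, and
Section~\ref{sec:speed} derives the complexity bounds. Three proofs are deferred
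to the appendix.

\subsection{Problems reducible to form~\eqref{eq:prob}}\label{sec:appl}

Throughout, $m$ is the number of scalar upper constraints in~\eqref{eq:prob} and
$N$ is $m$ plus the total number of nonzero entries of the matrices. The symbol
$\Ot$ hides factors that are polynomial in the logarithm of its argument.

\subsubsection{Discounted Markov decision processes}

Consider a process with $n$ states and discount factor $\gamma<1$, in which
action $\ell$ has transition matrix $P_\ell$ and cost vector $b_\ell\in[0,1]^n$.
Its optimal value function is the solution $x^+$ of~\eqref{eq:prob} for
$A_\ell=\gamma P_\ell$ and $U=H\one$, where $H=1/(1-\gamma)$ is the
\emph{horizon}. A vector within $\delta$ of $x^+$ gives a policy within
$2H\delta$ of optimal by a greedy choice of actions~\cite{Puterman}.

We recall the known costs of a solution of high accuracy, omitting the logarithm
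of the accuracy. Value iteration costs $O(NH)$, and policy iteration needs $O(H)$
policy evaluations~\cite{Puterman}. Variance-reduced sampling costs
$\Ot(N+mH^3)$~\cite{SWWY}, which was improved to $\Ot(N+mH^2)$ in~\cite{JKSW}.
These two bounds are better than $NH$ only if the rows have, on average, more
than $H$ nonzero entries. Interior point methods depend logarithmically on $H$,
but superlinearly on the size of a sparse problem; the bound of~\cite{BLL} is
$\Ot(mn+n^{2.5})$. Deterministic processes have two variables per constraint and
admit faster methods~\cite{JKLS}. For recent results on exact solution,
see~\cite{GST}.

There have been many attempts to lower the factor $H$ of value iteration.
Momentum does so under assumptions on the spectra of the
matrices~\cite{GG,AGQS}. Without such assumptions, methods that only form linear
combinations of iterates and Bellman residuals need order $H$
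steps~\cite{GG,LR}. A corresponding lower bound for policy mirror descent is
given in~\cite{JPR}. The algorithm of this paper belongs to neither family.

\subsubsection{Hamilton--Jacobi--Bellman equations}

Consider an infinite horizon control problem in $\Real^k$ with discount rate
$\lambda$ and nonnegative running cost. Its semi-Lagrangian discretization, with
time step $h<1/\lambda$, $L$ controls and a triangulation with $n$ vertices, has
form~\eqref{eq:prob}; see~\cite[Appendix~A]{BCD} and~\cite{CLL}. Each row has at
most $k+1$ nonzero entries, whose sum is $1-\lambda h$. Thus $N=O(nkL)$ and
$H=1/(\lambda h)$. Methods of Dijkstra type are available under causality
conditions~\cite{GV}, and a quasi-linear method for non-causal discretizations of
eikonal equations is given in~\cite{MM}. Our bound,
$\Ot(nkL(\lambda h)^{-2/3})$, needs no causality or controllability.

\subsubsection{Stochastic shortest paths}

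If there is no discount, the matrices $A_\ell$ are substochastic and the missing
mass is the probability of termination. Suppose that the costs are positive and
that the optimal expected cost is at most $U$. Then this cost equals $x^+$. The
constraints need not define a contraction in the infinity norm. With unit costs,
the number $\kappa$ defined below is the largest expected number of steps to
termination under an optimal policy.

\subsection{Statement of Contribution}

Call Problem~\eqref{eq:prob} \emph{positive} if all entries of $U$ and of the
vectors $b_\ell$ are positive. In this case set $b_0=U$ and, with
$\ell$ ranging over $\mathcal L\cup\{0\}$,
\begin{equation}\label{eq:kappa}
\kappa=\max_{i,\ell}\frac{[x^+]_i}{[b_\ell]_i},\qquad
\Gamma=\max_{i,\ell}\frac{[U]_i}{[b_\ell]_i}.
\end{equation}
We prove the following bounds on the expected number of operations, for
$\delta,\epsilon\in(0,1)$.
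\begin{itemize}
\item If $\|A_\ell\|_\infty\le\gamma<1$ for all $\ell$, a feasible point within
$\delta\|U\|_\infty$ of $x^+$ is found in
\[
\Ot\big(N(1-\gamma)^{-2/3}\log(2/\delta)\big)
\]
operations (Theorem~\ref{thm:disc}).
\item For a positive problem with arbitrary nonnegative matrices, a feasible
$x\ge(1-\delta)x^+$ is found in $\Ot(N\kappa^{2/3}\log(2\Gamma/\delta))$
operations (Theorem~\ref{thm:kappa}).
\item For a positive problem, a point $x\ge x^+$ that satisfies every constraint
up to a relative error $\epsilon$ is found in
$\Ot(N\epsilon^{-2/3}\log(2\Gamma))$ operations (Theorem~\ref{thm:eps}). The
other two results are derived from this one.
\end{itemize}
For general processes with $N=O(n)$ and $H=n^a$, $0<a<3/2$, the first bound is
polynomially smaller than all those recalled in Section~\ref{sec:appl}.

The components of the algorithm have known origins. Selective updates are taken
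from~\cite{CLL}, and the linear solver from~\cite{CKK,CKP}. Keeping
multiplicative weights at every state, so that errors average out, is the idea
of~\cite{EKM,Vieillard}. Our weight update is implicit, as in the exponential
multiplier method~\cite{TB}, and bounded below, in the spirit of~\cite{HW}.
Subproblems with a shortened horizon appear in~\cite{EDSM}. The interpretation of
policy iteration as Newton's method is classical~\cite{PB}. The local convergence
of its smoothed version is analyzed in~\cite{Cen}, and Newton steps of bounded
infinity norm are used for matrix scaling in~\cite{CMTV}. What is new here is the
use of selective updates to keep every subproblem so small that Newton's method
solves it in logarithmically many steps. Their role is comparable to that of
width reduction in~\cite{CKMST}.

\subsection{Notation}

Inequalities between vectors, as well as $\wedge$ (minimum), $\vee$ (maximum) and
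$\circ$ (product), are component-wise. We write $x_i$ or $[x]_i$ for a component
and $\one$ for the vector of ones. Logarithms are natural unless a base is shown.

It is convenient to list the constraints one by one. Let $\C_i$ be the set of
upper constraints on $x_i$ and let $\C$ be the disjoint union of these sets, so
that $m=|\C|$. Constraint $c\in\C_i$ reads
\[
x_i\le g_c(x):=p_c^Tx+\beta_c,\qquad p_c\ge0,\quad\beta_c\ge0 .
\]
The bound $x_i\le U_i$ is included in $\C_i$, with $p_c=0$ and $\beta_c=U_i$. The
sets $\C_i$ may have different sizes. We define $g:\Real^n\to\Real^n$ by
$[g(x)]_i=\min_{c\in\C_i}g_c(x)$, so that $x$ is feasible if and only if
$0\le x\le g(x)$.

An \emph{operation} is an arithmetic operation, comparison, exponential or
logarithm on real numbers, or the drawing of a random number. Randomness is used
only inside the linear solver. It affects the running time and never the
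correctness of the output.

\section{Characterization of Problem~\eqref{eq:prob}}\label{sec:char}

The first assertion below is proved in~\cite{CLL}. We include the short argument.

\begin{prpstn}\label{prop:greatest}
Problem~\eqref{eq:prob} has a greatest feasible point $x^+$, and $x^+=g(x^+)$. If
the problem is positive, then $U/\Gamma\le x^+\le U$ and $1\le\kappa\le\Gamma$.
\end{prpstn}

\begin{proof}
The feasible set contains $0$ and is bounded by $U$. Let $x^+$ be its
component-wise supremum. Every feasible $x$ satisfies $x\le g(x)\le g(x^+)$, so
$x^+\le g(x^+)$. By monotonicity $g(x^+)$ is also feasible, whence $g(x^+)=x^+$.
For each $i$ there is therefore $c\in\C_i$ with $x^+_i=g_c(x^+)\ge\beta_c$. In
the positive case this gives $x_i^+\ge U_i/\Gamma$ and $\kappa\ge1$. Finally,
$x^+\le U$ gives $\kappa\le\Gamma$.
\end{proof}

From here to the end of Section~\ref{sec:alg}, the problem is positive.

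\begin{dfntn}
For $\epsilon\in(0,1)$, a vector $x$ is a \emph{relative $\epsilon$-solution} if
\[
x\ge x^+\quad\text{and}\quad(1-\epsilon)x\le g(x).
\]
\end{dfntn}

\subsection{Selective updates with a relative tolerance}

Algorithm~\ref{alg:select} is the algorithm of~\cite{CLL} for the linear class,
with a relative tolerance in place of an absolute one. The order of extraction
does not matter for us, so $Q$ can be a FIFO queue.

\begin{algorithm}[ht]
\caption{$\mathrm{Select}(y,\eta)$.}\label{alg:select}
\begin{algorithmic}[1]
\STATE $G_c:=g_c(y)$ for all $c\in\C$, \quad $M:=g(y)$
\STATE $Q:=\{i: M_i<(1-\eta)y_i\}$
\WHILE{$Q\ne\varnothing$}
  \STATE remove an index $i$ from $Q$
  \STATE $\Delta:=y_i-M_i$, \quad $y_i:=M_i$
  \FORALL{pairs $(j,c)$ with $c\in\C_j$ and $[p_c]_i\ne0$}
    \STATE $G_c:=G_c-[p_c]_i\,\Delta$, \quad $M_j:=\min\{M_j,G_c\}$
    \STATE add $j$ to $Q$ if $M_j<(1-\eta)y_j$ and $j\notin Q$
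  \ENDFOR
\ENDWHILE
\RETURN $y$
\end{algorithmic}
\end{algorithm}

\begin{prpstn}\label{prop:select}
Let $\eta\in(0,1)$.

i) If $y\ge x^+$, then $\mathrm{Select}(y,\eta)$ returns a relative
$\eta$-solution $y'\le y$.

ii) Consider $T$ successive calls whose inputs lie between $x^+$ and $U$, each
input being at most the preceding output. Their total cost is
$O(NT+N\eta^{-1}\log\Gamma)$.
\end{prpstn}

\begin{proof}
At the start of every pass of the main loop, $M=g(y)$ and
$Q=\{i:M_i<(1-\eta)y_i\}$. An update replaces $y_i$ by
$[g(y)]_i\ge[g(x^+)]_i=x_i^+$, so it preserves $y\ge x^+$. It also multiplies
$y_i$ by less than $1-\eta\le e^{-\eta}$. Since $x^+>0$ the loop terminates, and
i) follows.

In ii), $y_i$ never increases and stays in $[U_i/\Gamma,U_i]$. Hence it is
updated at most $\eta^{-1}\log\Gamma$ times in all calls together. One update of
each component costs $O(N)$ in total, and so does each initialization.
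\end{proof}

A single call thus finds a relative $\epsilon$-solution in
$O(N\epsilon^{-1}\log(2\Gamma))$ operations. Part ii) says that, at the same
total cost plus $O(N)$ per call, the tolerance can be \emph{maintained} while
another procedure lowers $y$. We shall use this with a tolerance much larger than
$\epsilon$.

\section{Characterization of the smoothed equation}\label{sec:smooth}

Let $\mu\in(0,1)$ and consider a map $F:\Real^n\to\Real^n$ of the form
\begin{equation}\label{eq:lse}
F_i(u)=\log\sum_k\alpha_{ik}\exp(a_{ik}^Tu),\qquad
\alpha_{ik}>0,\quad a_{ik}\ge0,\quad\|a_{ik}\|_1\le1-\mu,
\end{equation}
where the sums are finite and nonempty. Each $F_i$ is convex. Row $i$ of the
Jacobian $J=F'(u)$ is a convex combination of the vectors $a_{ik}^T$, so
\begin{equation}\label{eq:jac}
J\ge0,\qquad\|J\|_\infty\le1-\mu,\qquad(I-J)^{-1}\ge0,\qquad
\|(I-J)^{-1}\|_\infty\le1/\mu .
\end{equation}
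Thus $F$ is a monotone contraction and has a unique fixed point $u^*$. Iterating
$F$ shows that
\begin{equation}\label{eq:compare}
u\le F(u)\ \Longrightarrow\ u\le F(u)\le u^*,\qquad\qquad
F(v)\le v\ \Longrightarrow\ u^*\le v .
\end{equation}

We compute $u^*$ by Newton's method. Algorithm~\ref{alg:newton} allows inexact
linear solves, and compensates for them by a small downward shift.

\begin{algorithm}[ht]
\caption{$\mathrm{Newton}(F,u,D_0,\tau)$.}\label{alg:newton}
\begin{algorithmic}[1]
\FOR{$\lceil2D_0\rceil+\lceil\log_2(1/\tau)\rceil$ steps}
  \STATE $J:=F'(u)$, \quad $r:=F(u)-u$
  \STATE find $s$ with $\|(I-J)s-r\|_\infty\le\mu\tau/16$ \label{line:solve}
  \STATE $u:=u+s-(\tau/16)\one$
\ENDFOR
\RETURN $u$
\end{algorithmic}
\end{algorithm}

The number of steps depends on the initial distance from $u^*$ in the infinity
norm, and not on $\mu$ or $n$. The following proposition is proved in the
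appendix.

\begin{prpstn}\label{prop:newton}
Let $\tau\in(0,1]$ and $D_0\ge1$. Assume that the input $u$ satisfies $u\le F(u)$
and $\|u^*-u\|_\infty\le D_0$. Then the output of Algorithm~\ref{alg:newton}
satisfies
\[
u\le F(u)\le u^*\le u+\tau\one ,
\]
and $\|r\|_\infty\le D_0$ at every step.
\end{prpstn}

Line~\ref{line:solve} is carried out with the nearly linear time solver for row
diagonally dominant systems of Cohen, Kelner, Kyng, Peebles, Peng, Rao and
Sidford~\cite{CKK}, which relies on the reductions in~\cite{CKP}; see
also~\cite{AJSS}. This is the only result that we use without proof.

\begin{prpstn}[\cite{CKK,CKP}]\label{prop:solver}
Let $J\in\Real^{n\times n}$ be nonnegative, with $\|J\|_\infty\le1-\mu$ and at
most $N$ nonzero entries, where $N\ge n$. Given $r\in\Real^n$ and
$\zeta\in(0,1)$, a vector $s$ with $\|(I-J)s-r\|_\infty\le\zeta\|r\|_\infty$ can
be computed with an expected number $O(N\log^{O(1)}(2N/(\mu\zeta)))$ of
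operations.
\end{prpstn}

The cited papers use Euclidean-type norms and allow a small probability of
failure. By~\eqref{eq:jac}, the condition number of $I-J$ is polynomial in
$n/\mu$, so changing the norm only affects the logarithm. The residual can be
checked in $O(N)$ operations, and the solver is repeated if the check fails.

\section{Solution algorithm for Problem~\eqref{eq:prob}}\label{sec:alg}

The algorithm has one parameter $\mu\in(0,1/2]$. Set
\begin{equation}\label{eq:param}
T=\left\lceil\frac{\log(1+\Gamma)}{\log(1+\mu^2)}\right\rceil,\qquad
\Lambda=1+\log\big((m+1)(T+1)\big).
\end{equation}
The algorithm maintains a relative $\mu^2$-solution $y$ and a weight $w_c\ge1$
for each constraint. In each iteration it looks for a point of the form
$z=y-\mu\,y\circ u$. For $c\in\C_i$ define the affine function
\begin{equation}\label{eq:q}
q_c(u)=\frac{y_i-g_c(y)}{\mu y_i}+(1-\mu)\frac{p_c^T(y\circ u)}{g_c(y)},
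\end{equation}
and set
\begin{equation}\label{eq:F}
W_i=1+\sum_{c\in\C_i}w_c,\qquad
F_i(u)=\log\frac{1+\sum_{c\in\C_i}w_c\,e^{q_c(u)}}{W_i}.
\end{equation}
Since $p_c^Ty\le g_c(y)$, the coefficients of $u$ in~\eqref{eq:q} are nonnegative
and sum to at most $1-\mu$. Hence $F$ has form~\eqref{eq:lse}, whatever the row
sums of the matrices $A_\ell$ are.

\begin{algorithm}[ht]
\caption{Solution algorithm for a positive Problem~\eqref{eq:prob}.}
\label{alg:main}
\begin{algorithmic}[1]
\STATE INPUT: the problem data and $\mu\in(0,1/2]$.
\STATE OUTPUT: vector $x$.
\STATE $y^1:=\mathrm{Select}(U,\mu^2)$, \quad $w_c^1:=1$ for all $c\in\C$
\FOR{$t=1,\ldots,T$}
  \STATE define $q_c$ and $F$ by~\eqref{eq:q} and~\eqref{eq:F} with $y=y^t$,
  $w=w^t$
  \STATE $u:=\mathrm{Newton}(F,-\Lambda\one,\Lambda+1,1/T)$
  \STATE $z^t:=y^t-\mu\,y^t\circ u$
  \STATE $w_c^{t+1}:=\max\{1,\ w_c^t\,e^{q_c(u)-u_i}\}$ for all $i$ and all
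  $c\in\C_i$ \label{line:w}
  \STATE $y^{t+1}:=\mathrm{Select}(y^t\wedge z^t,\mu^2)$
\ENDFOR
\STATE $\omega_t:=(1+\mu^2)^{t-1}$ for $t=1,\ldots,T$, \quad
$\Omega:=\sum_{t=1}^T\omega_t$
\RETURN $x:=\Omega^{-1}\sum_{t=1}^T\omega_tz^t$
\end{algorithmic}
\end{algorithm}

Before the proofs, we explain the three scales $\mu$, $\mu^2$ and $\mu^3$ in
Algorithm~\ref{alg:main}. The equation $u=F(u)$ differs from the original problem
in two main ways. The factor $1-\mu$ in~\eqref{eq:q} restricts it to a horizon of
$1/\mu$ steps, and the minimum over constraints is smoothed at relative scale
$\mu$. Selective updates keep the relative residual below $\mu^2$. Over $1/\mu$
steps, then, $y$ can fall by a fraction $\mu$ at most. This is the scale of the
smoothing, so Newton's method is fast. Both modifications cause errors, but these
errors telescope, and their sum over the \emph{whole} run is of order
$\mu\Lambda$. Averaging about $\mu^{-2}$ iterations leaves an error of order
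$\mu^3\Lambda$.

The link between $q_c$ and constraint $c$ is the following identity.

\begin{lmm}\label{lem:identity}
Let $y$ be a relative $\mu^2$-solution and let $c\in\C_i$. Then
$\sigma_c:=1-(1-\mu)y_i/g_c(y)$ lies in $[0,1)$. For every $u\in\Real^n$, the
point $z=y-\mu\,y\circ u$ satisfies
\begin{equation}\label{eq:identity}
z_i-g_c(z)=\mu y_i\big(q_c(u)-u_i\big)+\sigma_c\,p_c^T(y-z).
\end{equation}
\end{lmm}

\begin{proof}
The first claim follows from $g_c(y)\ge(1-\mu^2)y_i\ge(1-\mu)y_i>0$.
By~\eqref{eq:q},
\[
\mu y_i\big(q_c(u)-u_i\big)=y_i-g_c(y)+(1-\sigma_c)p_c^T(y-z)-(y_i-z_i).
\]
Substituting $g_c(y)-p_c^T(y-z)=g_c(z)$ gives~\eqref{eq:identity}.
\end{proof}

The next proposition lists the invariants of the algorithm. We write $W^t_i$ for
the value of $W_i$ at $w=w^t$.

\begin{prpstn}\label{prop:inv}
Algorithm~\ref{alg:main} has the following properties.

i) For $1\le t\le T+1$, $y^t$ is a relative $\mu^2$-solution, $y^t\le U$, and
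$W^t_i\le(m+1)\,t\,e^{(t-1)/T}\le e^\Lambda$ for all $i$. In particular,
$0\le\log w^t_c\le\Lambda$ for all $c$.

ii) For $1\le t\le T$, the call to Algorithm~\ref{alg:newton} meets the
assumptions of Proposition~\ref{prop:newton}, and
\begin{equation}\label{eq:zbounds}
z^t\ge x^+,\qquad(1-\mu)y^t\le z^t\le\big(1+\mu(\Lambda+1)\big)y^t,\qquad
y^{t+1}\le y^t\wedge z^t .
\end{equation}
\end{prpstn}

\begin{proof}
Property i) holds for $t=1$ by Proposition~\ref{prop:select}. Assume that it
holds for some $t\le T$, and write $y=y^t$. We prove ii) for $t$ and i) for
$t+1$.

The argument of the logarithm in~\eqref{eq:F} is a weighted mean of $1$ and of
the numbers $e^{q_c}$, and it is at least $1/W^t_i$. So, for every $v\in\Real^n$,
\begin{equation}\label{eq:Fbounds}
-\Lambda\le F_i(v)\le\max\Big\{0,\ \max_{c\in\C_i}q_c(v)\Big\}.
\end{equation}
Since $y$ is a relative $\mu^2$-solution, $q_c(0)\le\mu$ and hence
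$q_c(\one)\le\mu+(1-\mu)=1$. Thus $F(\one)\le\one$ and
$-\Lambda\one\le F(-\Lambda\one)$. By~\eqref{eq:compare},
$-\Lambda\one\le u^*\le\one$, and Proposition~\ref{prop:newton} applies. Its
output satisfies
\begin{equation}\label{eq:ubounds}
-(\Lambda+1)\one\le u\le u^*\le\one,\qquad F(u)\le u+T^{-1}\one .
\end{equation}
This gives the two-sided bound on $z^t$ in~\eqref{eq:zbounds}.

Next, define $v\ge0$ by $x^+=y-\mu\,y\circ v$ and apply~\eqref{eq:identity} to
$v$. The left-hand side is nonpositive because $x^+$ is feasible, and the last
term is nonnegative because $y\ge x^+$. Therefore $q_c(v)\le v_i$ for all
$c\in\C_i$. By~\eqref{eq:Fbounds}, $F(v)\le v$. Hence $u\le u^*\le v$, that is,
$z^t\ge x^+$. Proposition~\ref{prop:select} now shows that $y^{t+1}$ is a
relative $\mu^2$-solution with $y^{t+1}\le y^t\wedge z^t\le U$.

Finally, line~\ref{line:w}, \eqref{eq:F} and~\eqref{eq:ubounds} give
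\[
W_i^{t+1}\le1+|\C_i|+e^{-u_i}\sum_{c\in\C_i}w_c^te^{q_c(u)}
\le m+1+W_i^te^{F_i(u)-u_i}\le m+1+e^{1/T}W_i^t .
\]
By the inductive assumption, this is at most $(m+1)(t+1)e^{t/T}\le e^\Lambda$.
\end{proof}

We can now bound the violation of a constraint at $z^t$ by two differences of
consecutive terms.

\begin{prpstn}\label{prop:step}
For $1\le t\le T$, every $i$ and every $c\in\C_i$,
\begin{equation}\label{eq:step}
z_i^t-g_c(z^t)\le\mu\,y_i^t\,\big(\log w_c^{t+1}-\log w_c^t\big)
+5\mu\Lambda\;p_c^T(y^t-y^{t+1}).
\end{equation}
\end{prpstn}

\begin{proof}
Let $\sigma_c$ be as in Lemma~\ref{lem:identity}, with $y=y^t$.
By~\eqref{eq:zbounds}, $y^t-y^{t+1}\ge0$ and $y^t-y^{t+1}\ge y^t-z^t$. By
line~\ref{line:w}, $q_c(u)-u_i\le\log w_c^{t+1}-\log w_c^t$. So, if
$\sigma_c\le5\mu\Lambda$, then~\eqref{eq:step} follows from~\eqref{eq:identity}.

If $\sigma_c>5\mu\Lambda$, the constraint is far from active. Indeed, from
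$z^t\ge(1-\mu)y^t$, $\beta_c\ge0$ and $2\mu<\sigma_c<1$,
\[
g_c(z^t)\ge(1-\mu)g_c(y^t)=\frac{(1-\mu)^2}{1-\sigma_c}\,y^t_i
\ge\Big(1+\frac{\sigma_c-2\mu}{1-\sigma_c}\Big)y^t_i
\ge(1+5\mu\Lambda-2\mu)\,y^t_i .
\]
With the upper bound on $z^t$ in~\eqref{eq:zbounds} and $\Lambda\ge1$, this gives
\[
z_i^t-g_c(z^t)\le\mu(3-4\Lambda)y_i^t\le-\mu\Lambda y_i^t .
\]
The right-hand side of~\eqref{eq:step} is at least $-\mu\Lambda y_i^t$, by
Proposition~\ref{prop:inv}~i).
\end{proof}

Summing~\eqref{eq:step} proves the correctness of the algorithm.

\begin{prpstn}\label{prop:correct}
The output $x$ of Algorithm~\ref{alg:main} satisfies $x\ge x^+$ and
$(1-18\mu^3\Lambda)\,x\le g(x)$.
\end{prpstn}

\begin{proof}
The vector $x$ is an average of points $z^t\ge x^+$, so $x\ge x^+$. Set
$\omega_0=0$ and
\[
B=\sum_{t=1}^T(\omega_t-\omega_{t-1})\,y^t .
\]
We first bound $B$. The choice of $T$ gives
$\mu^2\Omega=(1+\mu^2)^T-1\ge\Gamma$, so that
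$y^1\le U\le\Gamma x^+\le\mu^2\Omega x$. For $t\ge2$ we have
$\omega_t-\omega_{t-1}\le\mu^2\omega_t$, and $y^t\le2z^t$ by~\eqref{eq:zbounds}.
Therefore
\begin{equation}\label{eq:B}
B\le3\mu^2\Omega\,x .
\end{equation}

Fix $i$ and $c\in\C_i$. Summation by parts gives
\begin{equation}\label{eq:sum1}
\sum_{t=1}^T\omega_t(y^t-y^{t+1})=B-\omega_Ty^{T+1}\le B .
\end{equation}
Let $S_t=\Lambda-\log w_c^t\in[0,\Lambda]$. Let $\rho_0=0$ and
$\rho_t=\omega_ty_i^t$ for $t\ge1$. Since $y_i^t$ is nonincreasing in $t$, we have
$\rho_t-\rho_{t-1}\le(\omega_t-\omega_{t-1})y_i^t$, and hence
\begin{equation}\label{eq:sum2}
\sum_{t=1}^T\rho_t\big(\log w_c^{t+1}-\log w_c^t\big)
=\sum_{t=1}^T(\rho_t-\rho_{t-1})S_t-\rho_TS_{T+1}\le\Lambda B_i .
\end{equation}
Multiply~\eqref{eq:step} by $\omega_t/\Omega$ and sum over $t$. As $g_c$ is
affine, \eqref{eq:B}--\eqref{eq:sum2} yield
\[
x_i-g_c(x)\le\frac{\mu\Lambda}{\Omega}\big(B_i+5p_c^TB\big)
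\le3\mu^3\Lambda\big(x_i+5p_c^Tx\big).
\]
If $g_c(x)\ge x_i$, there is nothing to prove. Otherwise $p_c^Tx\le x_i$, and the
last expression is at most $18\mu^3\Lambda x_i$.
\end{proof}

\section{Convergence Speed Discussion}\label{sec:speed}

\subsection{Relative $\epsilon$-solutions}

\begin{thrm}\label{thm:eps}
Let Problem~\eqref{eq:prob} be positive and let $\epsilon\in(0,1)$. A relative
$\epsilon$-solution can be computed with an expected number
$\Ot(N\epsilon^{-2/3}\log(2\Gamma))$ of operations.
\end{thrm}

\begin{proof}
Run Algorithm~\ref{alg:main} with the largest $\mu\in\{1/2,1/4,\ldots\}$ for
which $18\mu^3\Lambda\le\epsilon$, where $\Lambda$ depends on $\mu$
through~\eqref{eq:param}. By Proposition~\ref{prop:correct}, the output is a
relative $\epsilon$-solution.

The condition fails at $1/2$, so it also fails at $2\mu$. Since $\Lambda$ is
nonincreasing in $\mu$, it follows that $\mu^{-3}<144\Lambda/\epsilon$. Together
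with~\eqref{eq:param}, this gives
\[
\Lambda=O\Big(\log\frac{4m\log(2\Gamma)}{\epsilon}\Big),\qquad
T=O\big(\mu^{-2}\log(2\Gamma)\big)
=O\big((\Lambda/\epsilon)^{2/3}\log(2\Gamma)\big).
\]
By Proposition~\ref{prop:select}~ii), all selective updates together cost
$O(NT+N\mu^{-2}\log\Gamma)=O(NT)$. Each iteration makes
$O(\Lambda+\log T)=O(\Lambda)$ Newton steps. A Newton step evaluates $F$ and its
Jacobian, which has at most $N$ nonzero entries, in $O(N)$ operations. It then
solves one linear system, for which $\zeta=\mu/(16T(\Lambda+1))$ suffices by
Proposition~\ref{prop:newton}. By Proposition~\ref{prop:solver}, the expected
cost of the step is $N\Lambda^{O(1)}$. The total is $NT\Lambda^{O(1)}$.
\end{proof}

\begin{rmrk}
Theorem~\ref{thm:eps} can be applied to any instance of~\eqref{eq:prob} after
adding a number $\vartheta>0$ to all $\beta_c$. The result is a point $x\ge x^+$
with $(1-\epsilon)x\le g(x)+\vartheta\one$. The perturbed problem has
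$\Gamma\le1+\|U\|_\infty/\vartheta$, so the cost is nearly linear in
$\log(2+\|U\|_\infty/\vartheta)$.
\end{rmrk}

\subsection{Solutions of high accuracy}

After a translation of the origin to a feasible point, Problem~\eqref{eq:prob}
keeps its form. Theorem~\ref{thm:eps} can therefore be applied repeatedly, with
$\epsilon$ of order $1/\kappa$, and each application halves a bound on the error.
This gives the next two theorems, whose proofs are in the appendix.

\begin{thrm}\label{thm:kappa}
Let Problem~\eqref{eq:prob} be positive and let $\delta\in(0,1)$. A feasible point
$x$ with $(1-\delta)x^+\le x\le x^+$ can be computed with an expected number
\[
\Ot\big(N\kappa^{2/3}\log(2\Gamma/\delta)\big)
\]
of operations. The value of $\kappa$ need not be known.
\end{thrm}

\begin{thrm}\label{thm:disc}
In Problem~\eqref{eq:prob}, assume that $\|A_\ell\|_\infty\le\gamma<1$ for all
$\ell\in\mathcal L$, and let $\delta\in(0,1)$. A feasible point $x$ with
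$\|x-x^+\|_\infty\le\delta\|U\|_\infty$ can be computed with an expected number
\[
\Ot\big(N(1-\gamma)^{-2/3}\log(2/\delta)\big)
\]
of operations.
\end{thrm}

\subsection{Comparison with selective updates and policy iteration}

Two elementary examples show that neither of these methods attains the bound of
Theorem~\ref{thm:disc}. In both, $\gamma\in[1/2,1)$, $H=1/(1-\gamma)$ and
$N=O(n)$.

\begin{rmrk}\label{rem:orders}
Split the variables into pairs. For each pair $\{i,j\}$ impose
$x_i\le\gamma x_j+1-\gamma$ and $x_j\le\gamma x_i+1-\gamma$, and let $U=3\one$.
Then $x^+=\one$. The diagonal is zero, so diagonal preconditioning changes
nothing. Starting from $U$, after $k$ updates in a pair both of its errors are at
least $2\gamma^k$. Since $\log(1/\gamma)\le2/H$, every ordering needs at least
$(nH\log2)/4$ updates to bring all errors down to $1$.
\end{rmrk}

\begin{rmrk}
Let $n\ge H$ and $U=\one$. Impose $x_1\le0$ and
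$x_i\le\gamma x_{i-1}+2(1-\gamma)$ for $i\ge2$. Then
$x_i^+=\min\{1,2(1-\gamma^{i-1})\}$. Policy iteration started from $U$ selects
the bound $x_i\le1$ as long as $x_{i-1}=1$. So $x_{k+1}=1$ after $k$ iterations,
and the error exceeds $1/2$ for all $k<H/4$. Thus policy iteration solves order
$H$ linear systems on this instance.
\end{rmrk}

One linear solve finishes the first example, and $O(n)$ selective updates finish
the second. The analysis of Section~\ref{sec:alg} shows that the two operations
can be combined with a polynomial gain in the worst case over all instances.

Our bounds are asymptotic and refer to real arithmetic. We have not analyzed the
bit complexity, and we report no numerical experiments. We also do not know
whether the exponent $2/3$ is optimal. It results from a balance between about
$\mu H$ iterations and $\mu^{-2}$ selective updates per component. If the second
count could be reduced to $\mu^{-1}$, the balance would give the exponent $1/2$.

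\section*{Appendix: Proofs of the Main Results}

\subsection*{A.1\quad Proof of Proposition~\ref{prop:newton}}

Consider one step, starting from a point with $u\le F(u)$. Let $d=u^*-u$ and
$D=\|d\|_\infty$. By~\eqref{eq:compare}, $0\le r\le d$. Let
$\hat s=(I-J)^{-1}r$ be the exact Newton step. We first show that
\begin{equation}\label{eq:exact}
d-\hat s\le\psi(D)\one,\qquad\text{where }\psi(D)=D-1+e^{-D}.
\end{equation}

Let $\pi_{ik}=\alpha_{ik}\exp(a_{ik}^Tu-F_i(u))$. Then $\sum_k\pi_{ik}=1$, and
row $i$ of $J$ is $\sum_k\pi_{ik}a_{ik}^T$. Define $\phi$ by $\phi_j=e^{d_j}-1$.
The entries of $a_{ik}$ are nonnegative and sum to at most $1$. Jensen's
inequality, with the remaining mass placed at $0$, gives
$\exp(a_{ik}^Td)\le1+a_{ik}^T\phi$. Since $d_i-r_i=F_i(u^*)-F_i(u)$,
\[
e^{d_i-r_i}=\sum_k\pi_{ik}\exp(a_{ik}^Td)\le1+[J\phi]_i .
\]
It follows that
\[
[(I-J)\phi]_i\le e^{d_i}(1-e^{-r_i})\le e^Dr_i .
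\]
As $(I-J)^{-1}\ge0$, we obtain $\hat s\ge e^{-D}\phi$, and so
$d_i-\hat s_i\le d_i-e^{d_i-D}+e^{-D}$. The last expression is increasing in
$d_i$ on $[0,D]$ and equals $\psi(D)$ at $d_i=D$. This proves~\eqref{eq:exact}.

Now let $\xi=\tau/16$ and let $u'=u+s-\xi\one$ be the next iterate. From
$(I-J)\one\ge\mu\one$ and line~\ref{line:solve}, we get $(I-J)(u'-u)\le r$. By
convexity,
\[
u'\le F(u)+J(u'-u)\le F(u').
\]
So the condition $u\le F(u)$ is preserved, and in particular $u'\le u^*$.
By~\eqref{eq:jac}, $\|s-\hat s\|_\infty\le\xi$. Hence
\[
D':=\|u^*-u'\|_\infty\le\psi(D)+\tau/8 .
\]

If $D\ge1$, then $D'\le D-1+1/e+1/8\le D-1/2$. If $D\le1$, then $\psi(D)\le D/e$
by convexity of $\psi$, and $D'\le\frac12\max\{D,\tau\}$. Therefore $D$ never
exceeds $D_0$, which gives the bound on $r$. Moreover, $D\le1$ after
$\lceil2D_0\rceil$ steps, and $D\le\tau$ after $\lceil\log_2(1/\tau)\rceil$
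further steps. The claimed chain of inequalities follows
from~\eqref{eq:compare}.\qed

\subsection*{A.2\quad Proof of Theorem~\ref{thm:kappa}}

For $\alpha\in(0,1]$, call a point $x$ \emph{$\alpha$-accurate} if $x\ge x^+$ and
\[
x_i-g_c(x)\le\alpha\beta_c\qquad\text{for all $i$ and all }c\in\C_i .
\]
In this case $x/(1+\alpha)$ is feasible, so that
$x^+\le x\le(1+\alpha)x^+$. It is enough to find an $\alpha$-accurate point with
$\alpha\le\delta$ and to return $x/(1+\alpha)$.

\emph{Finding a $1$-accurate point.} Apply Theorem~\ref{thm:eps} with
$\epsilon=1/2,1/4,\ldots$ until the output is $1$-accurate. The condition
$x\ge x^+$ always holds, and the others are checked in $O(N)$ operations. We
claim that the test succeeds if $\epsilon\le1/(2\kappa)$. Let
$\theta=\max_jx_j/x^+_j\ge1$ be attained at $j=i$, and choose $c\in\C_i$ with
$x_i^+=g_c(x^+)$. Then
\[
(1-\epsilon)\theta x_i^+\le g_c(x)\le\beta_c+\theta(x_i^+-\beta_c).
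\]
Thus $(\theta-1)\beta_c\le\epsilon\theta x_i^+\le\theta\beta_c/2$, and
$\theta\le2$. For every $j$ and every $c'\in\C_j$ we conclude that
\[
x_j-g_{c'}(x)\le\epsilon x_j\le2\epsilon\kappa\beta_{c'}\le\beta_{c'},
\]
which proves the claim. All the values of $\epsilon$ used exceed $1/(4\kappa)$,
so this stage costs $\Ot(N\kappa^{2/3}\log(2\Gamma))$.

\emph{Halving $\alpha$.} Let $x$ be $\alpha$-accurate and compute
$K=\max_{i,\,c\in\C_i}x_i/\beta_c$, which lies in $[1,2\kappa]$. Set
\[
a=\frac{x}{1+2\alpha},\qquad U'=x-a=\frac{2\alpha x}{1+2\alpha},
\]
and, for $c\in\C_i$,
\[
\beta'_c=g_c(a)-a_i=\frac{2\alpha\beta_c-(x_i-g_c(x))}{1+2\alpha}
\ge\frac{\alpha\beta_c}{1+2\alpha}>0 .
\]
Consider the problem in the variable $v\ge0$ with the constraints
$v_i\le p_c^Tv+\beta'_c$, for all $i$ and $c\in\C_i$, and the bounds $v\le U'$.
These conditions say that $a+v$ is feasible for the original problem and lies
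between $a$ and $x$. The point $a$ is feasible, so $a\le x^+\le x$, and the
greatest solution of the new problem is $x^+-a$. The new problem is positive, has
size $N+n$, and its parameter $\Gamma$ is at most $2K\le4\kappa$.

By Theorem~\ref{thm:eps}, a relative $\epsilon$-solution $v$ of the new problem,
for $\epsilon=1/(4K+1)$, is found in $\Ot(N\kappa^{2/3})$ expected operations.
Let $x'=a+v$. Then $x'\ge x^+$. Since $(1-\epsilon)v\le U'$, for every $c\in\C_i$
we have
\[
x'_i-g_c(x')=v_i-p_c^Tv-\beta'_c\le\epsilon v_i\le\frac{U'_i}{4K}
\le\frac{\alpha x_i}{2K}\le\frac{\alpha}{2}\,\beta_c .
\]
So $x'$ is $(\alpha/2)$-accurate. Repeating this step
$\lceil\log_2(1/\delta)\rceil$ times completes the proof.\qed

\subsection*{A.3\quad Proof of Theorem~\ref{thm:disc}}

Let $R=\|U\|_\infty$. If $R=0$, then $x^+=0$, so assume $R>0$. In the variable
$x'=x+R\one$, constraint $c\in\C_i$ becomes $x'_i\le p_c^Tx'+\beta'_c$, with
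\[
\beta'_c=\beta_c+R(1-\|p_c\|_1)\ge(1-\gamma)R .
\]
The upper bound becomes $U+R\one\le2R\one$. With the lower bound $x'\ge0$, this
is a positive problem whose parameters satisfy
$\kappa\le\Gamma\le2/(1-\gamma)$.

If $x'$ is feasible for the new problem, then $x=x'-R\one$ satisfies $x\le g(x)$.
Since $g(x\vee0)\ge g(x)\vee g(0)\ge x\vee0$, the point $x\vee0$ is feasible for
the original problem, and $x\le x^+$. Conversely, $x^++R\one$ is feasible for the
new problem. It is therefore its greatest solution.

Apply Theorem~\ref{thm:kappa} to the new problem, with $\delta/2$ in place of
$\delta$, and let $x'$ be the output. Then $(x'-R\one)\vee0$ is feasible and lies
between $x^+-\delta R\one$ and $x^+$. The expected cost is
$\Ot(N(1-\gamma)^{-2/3}\log(2/\delta))$.\qed

\end{document}
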